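\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\cR}{\mathcal{R}}
\newcommand{\RB}{R_{\mathrm{Bayes}}}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\dc}{d_{\cos}}

\title{A short consistency proof for local depth-based classification of directional data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Directional data can be classified by drawing a polynomial curve in the plot of their local cosine distance depths. Gismondi, Rivieccio and Pandolfo stated that this classifier is Bayes consistent, and that it recovers the optimal curve and locality level. This work derives these conclusions from the law of large numbers and compactness, without Vapnik--Chervonenkis theory. The statement has to be corrected, because it is false as printed. We assume that the grids of levels approach the optimal level and that the separating curves carry no probability. The conclusions then hold if and only if the selected level stays away from zero in probability, which is automatic under the printed condition on the grids. Two counterexamples show what fails without the corrections.
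\end{abstract}

\section{Introduction}
\label{sec:intro}

Directional observations are points of the unit hypersphere $S^{q-1}=\{z\in\mathbb{R}^q:\|z\|=1\}$, $q\ge2$. Depth functions rank such points by their centrality \citep{liu92}, and the cosine distance depth of \citet{pandolfo18} is among the easiest to compute. Given two classes, each point has a pair of depths. The DD-classifier of \citet{li12} separates these pairs by a polynomial of smallest training error.

A single ranking describes a multimodal class poorly. Following the localization of \citet{paindaveine13}, \citet{grp26}, henceforth GRP, introduced the local cosine distance depth (LCDD), which uses only a fraction $\beta$ of the data around each point. Their main result, Theorem~5, concerns the DD-classifier built on the LCDD, with $\beta$ chosen from a grid by cross-validation. It asserts that the selected level, the fitted polynomial and the risk all converge to their optimal values. Their argument, the only one we know of, combines a Lipschitz estimate in $\beta$, three uniform laws of large numbers based on Vapnik--Chervonenkis classes, and general results on M-estimation.

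The aim here is a more elementary proof. Near any given parameter, all the fitted rules agree with one nonrandom rule outside one nonrandom set of small probability. The ordinary law of large numbers therefore controls the training error, the validation error and the true risk in the same way, and the dependence between the estimated depths and the classified points plays no role. The tools are known. The LCDD is an affine function of the squared distance to a measure of \citet{chazal11}, and we use the representation of the latter by quantiles, as in \citet{chazal16}. The covering argument goes back to \citet{wald49}; see also \citet[Theorem~5.7 and Example~19.8]{vdv98}.

We do not prove the literal statement of GRP, since it is false. Its condition on the grids does not relate them to the optimal level. The risk can fail to converge to the Bayes risk when a separating curve carries positive probability. Finally, if the grids are taken to become dense in $(0,1]$, the selected level can tend to zero. For grids that approach the optimal level and curves that carry no probability, Theorem~\ref{thm:main} gives the three conclusions under a necessary and sufficient condition.

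Section~\ref{sec:lcdd} treats the depth, and Section~\ref{sec:dd} the error rates. The theorem is proved in Section~\ref{sec:main}. Section~\ref{sec:counter} contains the counterexamples, which the proof does not use, and Section~\ref{sec:concl} concludes.

\section{Local Cosine Distance Depth}
\label{sec:lcdd}

Let $\dc(z,y)=1-\langle z,y\rangle$, and let $F$ have a positive density on $S^{q-1}$. For each $z$, the map $t\mapsto F\{y:\dc(z,y)\le t\}$ is a continuous increasing bijection from $[0,2]$ onto $[0,1]$. Denote its inverse by $Q_z$.

\begin{definition}[Population and sample LCDD]
For $\beta\in(0,1]$ and $Y\sim F$, let
\[
D^{(\beta)}(z)=2-\beta^{-1}E\big[\dc(z,Y)\,I\{\dc(z,Y)\le Q_z(\beta)\}\big].
\]
Given an i.i.d.\ sample of size $n\ge2$ from $F$, let $\hat D^{(\beta)}(z)$ be $2$ minus the mean cosine distance from $z$ to the $k=\max\{1,\lfloor\beta(n-1)\rfloor\}$ nearest sample points other than $z$.
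\end{definition}

GRP first obtain these neighbours by ranking depths in the sample augmented by its reflections through $z$. The result is the same: a point $y$ and its reflection add up to $2\langle z,y\rangle z$, so the cosine distance depth in the augmented sample is an affine function of $\dc(z,\cdot)$, almost surely nonconstant.

For $v\in(0,1]$, let $\hat Q_z(v)$ be the $\lceil nv\rceil$-th smallest cosine distance from $z$ to the sample, and put $\hat Q_z(0)=0$. Let $e=1$ if $z$ is a sample point and $e=0$ otherwise. Since $Q_z$ is the quantile function of $\dc(z,Y)$, the two depths can be written as
\begin{equation}
\label{eq:quant}
D^{(\beta)}(z)=2-\int_0^1Q_z(\beta u)\,du,
\qquad
\hat D^{(\beta)}(z)=2-\int_0^1\hat Q_z\Big(\frac{e+ku}{n}\Big)\,du.
\end{equation}
We use these formulas at $\beta=0$ as well, so that $D^{(0)}\equiv2$.

\begin{lemma}[Uniform consistency of the depth]
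\label{lem:depth}
The map $(\beta,z)\mapsto D^{(\beta)}(z)$ is continuous on $[0,1]\times S^{q-1}$, and $\sup_{\beta,z}|\hat D^{(\beta)}(z)-D^{(\beta)}(z)|\xrightarrow{a.s.}0$ as $n\to\infty$.
\end{lemma}

\begin{proof}
Since $|\dc(z,y)-\dc(z',y)|\le\|z-z'\|$, both $Q_z(v)$ and $\hat Q_z(v)$ are $1$-Lipschitz in $z$. Hence $Q$ is jointly, and so uniformly, continuous in $(z,v)$. This gives the first claim.

Fix $z$. For $v\in(0,1)$, the strong law applied to the events $\{\dc(z,Y)\le Q_z(v)\pm\varepsilon\}$ gives $\hat Q_z(v)\to Q_z(v)$ almost surely. If $Q_z(v_i)=2i/m$ for $0<i<m$, monotonicity gives
\[
\sup_v|\hat Q_z(v)-Q_z(v)|\le 2/m+\max_i|\hat Q_z(v_i)-Q_z(v_i)|,
\]
so the convergence is uniform in $v$. By the Lipschitz bound and a finite net of the sphere, it is also uniform in $z$. The arguments of $Q_z$ and $\hat Q_z$ in \eqref{eq:quant} differ by at most $3/n$, and the second claim follows.
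\end{proof}

\section{Error rates in the depth space}
\label{sec:dd}

Let $F_1,F_2$ have positive densities $f_1,f_2$ and priors $\pi_1,\pi_2>0$, with $\pi_1+\pi_2=1$. We observe independent random samples of sizes $n_1,n_2\to\infty$, and put $N=n_1+n_2$. A subscript $j$ on a depth refers to class $j$.

Throughout, $\cR$ is a set of polynomials of degree at most $k_0$ that is compact for pointwise convergence. By Lagrange interpolation, this is convergence of the coefficients. We may thus regard $\cR$ as a compact subset of $\mathbb{R}^{k_0+1}$, and $(s,u)\mapsto s(u)$ is uniformly continuous on $\cR\times[0,2]$. For $\theta=(\beta,s)\in[0,1]\times\cR$, set
\[
h_\theta=D_2^{(\beta)}-s\big(D_1^{(\beta)}\big),
\qquad
\hat h_\theta=\hat D_2^{(\beta)}-s\big(\hat D_1^{(\beta)}\big).
\]
The population rule $C_\theta$ chooses class $2$ where $h_\theta\ge0$ and class $1$ elsewhere. The sample rule $\hat C_\theta$ does the same with $\hat h_\theta$. We call $\theta$ \emph{tie-free} if $\{z:h_\theta(z)=0\}$ is a null set.

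The error of a rule $C$ on a pair of distributions $H=(H_1,H_2)$ is
\[
R(C;H)=\pi_1H_1\{C=2\}+\pi_2H_2\{C=1\}.
\]
The risk $R(C)$ is its value at $H=(F_1,F_2)$, and $\RB$ is the smallest risk of any rule. We write $R(\theta)=R(C_\theta)$.

A \emph{subsample} is a part of the data, possibly all of it, that is chosen independently of the observed values and whose size in each class tends to infinity in probability.

\begin{definition}[Error function]
An error function is a map $E_N(\theta)=R(\hat C_\theta;H)$, where $\hat C_\theta$ is computed from a subsample, and $H$ is either $(F_1,F_2)$ or the pair of empirical distributions of a subsample. The two subsamples may overlap or coincide.
\end{definition}

Training errors, validation errors and the risk $R(\hat C_\theta)$ are all of this form.

\begin{lemma}[Uniform consistency of error functions]
\label{lem:error}
Let $T\subseteq[0,1]\times\cR$ be a compact set of tie-free pairs. Then $R$ is continuous on $T$, and every error function satisfies $\sup_{\theta\in T}|E_N(\theta)-R(\theta)|\xrightarrow{p}0$.
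\end{lemma}

\begin{proof}
Fix $\varepsilon>0$ and $\theta\in T$. Since $\theta$ is tie-free, there is $\delta>0$ such that $A=\{z:|h_\theta(z)|\le\delta\}$ has probability less than $\varepsilon$ under both $F_1$ and $F_2$. By Lemma~\ref{lem:depth}, $\theta$ has a neighbourhood $U$ such that $\sup_z|h_{\theta'}-h_\theta|\le\delta/2$ for all $\theta'\in U$. By the same lemma, $\sup_{\theta',z}|\hat h_{\theta'}-h_{\theta'}|\le\delta/2$ with probability tending to one.

For every $\theta'\in U$, the rule $C_{\theta'}$ therefore agrees with $C_\theta$ outside $A$, and on this event so does $\hat C_{\theta'}$. Thus
\[
|R(\theta')-R(\theta)|\le\varepsilon,
\qquad
|E_N(\theta')-R(C_\theta;H)|\le\pi_1H_1(A)+\pi_2H_2(A).
\]
The first inequality proves continuity. The set $A$ and the rule $C_\theta$ are not random. So, by the law of large numbers, $H_1(A)$, $H_2(A)$ and $|R(C_\theta;H)-R(\theta)|$ are all less than $\varepsilon$ with probability tending to one, and then $\sup_U|E_N-R|\le3\varepsilon$. Finitely many such neighbourhoods cover $T$.
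\end{proof}

\section{Consistency of the DD-classifier with local depth}
\label{sec:main}

For each $\beta$, let $\hat s_{N,\beta}\in\cR$ minimize the training error on the full sample. A minimizer exists because this error takes finitely many values. Let $B_N\subset(0,1]$ be a finite grid, let $\hat\beta_N$ minimize the cross-validated error $\CV(\beta)$ over $B_N$, and put
\[
\hat s_N=\hat s_{N,\hat\beta_N},\qquad \hat\theta_N=(\hat\beta_N,\hat s_N),\qquad \hat C_N=\hat C_{\hat\theta_N}.
\]
Any measurable choice of the minimizers is allowed.

The theorem of GRP does not specify the cross-validation scheme. We take a fixed number $K$ of pairs of subsamples, each consisting of a training part and a validation part, and let $\CV(\beta)$ be the mean of the $K$ validation errors. In each pair the depths come from the training part. The polynomial may be either $\hat s_{N,\beta}$ or a minimizer of the error on the training part. This includes the repeated $10$-fold scheme of their data examples.

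GRP make four assumptions. Their (A2), uniform consistency of the depth, follows from Lemma~\ref{lem:depth}, and their (A3) is the compactness of $\cR$. Their (A4) is printed as
\begin{equation}
\label{eq:printed}
\max_{\beta,\beta'\in B_N}|\beta-\beta'|\to0,
\end{equation}
while their proof takes it to mean that $B_N$ becomes dense in $(0,1]$. We treat both readings. Their (A1) asks that exactly one pair give the Bayes classifier. If $\{\pi_1f_1=\pi_2f_2\}$ is not null, there are several Bayes classifiers. We then understand uniqueness among all of them, as Step~3 of their proof does.

\begin{theorem}[Bayes consistency]
\label{thm:main}
In the setting of Section~\ref{sec:dd}, let $B$ be the closure of $\bigcup_NB_N$ in $[0,1]$, and assume:
\begin{itemize}\setlength{\itemindent}{0.5cm}
\item[(A1)] exactly one pair $\theta^*=(\beta^*,s_B)\in(0,1]\times\cR$ satisfies $R(\theta^*)=\RB$;
\item[(A4$'$)] there are $\beta_N\in B_N$ with $\beta_N\to\beta^*$;
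\item[(A5)] every $(\beta,s)\in B\times\cR$ with $\beta>0$ is tie-free.
\end{itemize}
Then the conclusions
\[
\text{(i) }\ \hat\beta_N\xrightarrow{p}\beta^*,\qquad
\text{(ii) }\ \hat s_N\xrightarrow{p}s_B\ \text{pointwise},\qquad
\text{(iii) }\ R(\hat C_N)\xrightarrow{p}\RB
\]
hold together if and only if
\begin{equation}
\label{eq:away}
\lim_{b\downarrow0}\ \limsup_{N\to\infty}P(\hat\beta_N<b)=0.
\end{equation}
They hold, in particular, in each of the following cases:
\begin{itemize}\setlength{\itemindent}{0.5cm}
\item[(a)] the grids satisfy \eqref{eq:printed} or, more generally, $\inf_N\min B_N>0$;
\item[(b)] $s(2)\ne2$ for all $s\in\cR$, with no further condition on the grids.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Step 1.} Fix $b\in(0,\beta^*)$, except in case (b), where we take $b=0$. The set $T=(B\cap[b,1])\times\cR$ is compact and contains $\theta^*$. Its pairs are tie-free, and $\theta^*$ is the only one with risk $\RB$. For positive levels this is (A5) and (A1). For level $0$ in case (b), $h_{(0,s)}\equiv2-s(2)$ is a nonzero constant. By Lemma~\ref{lem:depth}, $C_{(\beta,s)}=C_{(0,s)}$ for all small $\beta$, so $R(0,s)=\RB$ would contradict (A1).

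Let $\eta_N$ be the largest value of $\sup_T|E_N-R|$ among the $K+1$ training errors, the $K$ validation errors and the risk of the full-sample rule. By Lemma~\ref{lem:error}, $R$ is continuous on $T$ and $\eta_N\xrightarrow{p}0$.

\medskip
\noindent\textbf{Step 2.} For $\beta\in B\cap[b,1]$, let $R^*(\beta)=\min_{s\in\cR}R(\beta,s)$. Any minimizer $\hat s$ of a training error at level $\beta$ satisfies $R^*(\beta)\le R(\beta,\hat s)\le R^*(\beta)+2\eta_N$. Hence
\[
R^*(\beta)-\eta_N\le\CV(\beta)\le R^*(\beta)+3\eta_N.
\]
On the event $\{\hat\beta_N\ge b\}$, every $\beta\in B_N\cap[b,1]$ therefore satisfies
\begin{equation}
\label{eq:oracle}
R(\hat\theta_N)\le R^*(\hat\beta_N)+2\eta_N\le\CV(\hat\beta_N)+3\eta_N\le\CV(\beta)+3\eta_N\le R^*(\beta)+6\eta_N.
\end{equation}

\medskip
\noindent\textbf{Step 3.} For large $N$ we may take $\beta=\beta_N$ in \eqref{eq:oracle}, and $R^*(\beta_N)\le R(\beta_N,s_B)\to\RB$. On $\{\hat\beta_N\ge b\}$ we also have $|R(\hat C_N)-R(\hat\theta_N)|\le\eta_N$, so both risks lie between $\RB$ and $\RB+o_p(1)$. By continuity and Step~1, $R-\RB$ is bounded away from zero on the compact set $\{\theta\in T:\|\theta-\theta^*\|\ge\varepsilon\}$. Thus, for every $\varepsilon>0$,
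\[
\limsup_{N\to\infty}P\big(\|\hat\theta_N-\theta^*\|\ge\varepsilon\ \text{ or }\ R(\hat C_N)-\RB\ge\varepsilon\big)
\le\limsup_{N\to\infty}P(\hat\beta_N<b).
\]
The right side is zero in case (b), and it is zero in case (a) once $b$ is small. Under \eqref{eq:away} it tends to zero with $b$. In each case (i)--(iii) follow. Conversely, (i) implies \eqref{eq:away} because $\beta^*>0$.
\end{proof}

GRP also assert that the procedure approaches the best rule in the class when the Bayes rule is not available. Inequality \eqref{eq:oracle} gives this too, since it uses neither (A1) nor (A4$'$).

\begin{corollary}[Best risk in the class]
\label{cor:best}
Under (A5), if $\inf_N\min B_N>0$ or if (b) holds, then
\[
R(\hat C_N)-\min_{\theta\in B_N\times\cR}R(\theta)\xrightarrow{p}0.
\]
If all pairs in $(0,1]\times\cR$ are tie-free, there are positive numbers $b_N\to0$ such that the same holds for all grids $B_N\subset[b_N,1]$. For such grids, (A1) and (A4$'$) imply (iii).
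\end{corollary}

\begin{proof}
If $B_N\subset[b,1]$, then by \eqref{eq:oracle} the difference lies between $-\eta_N$ and $7\eta_N$. This proves the first claim. For the second, define $\eta_N(b)$ with $T=[b,1]\times\cR$. It tends to zero in probability for every fixed $b>0$, and hence also along a sequence $b_N$ that decreases to zero slowly enough. Finally, the minimum lies between $\RB$ and $R(\beta_N,s_B)$, which tends to $\RB$.
\end{proof}

\section{Counterexamples}
\label{sec:counter}

Assumption (A4$'$) is necessary for (i). It holds for grids that become dense, but it does not follow from \eqref{eq:printed}, as $B_N=\{\beta^*/2\}$ shows. The two scenarios below show that (A5) and \eqref{eq:away} cannot be deleted either. Both have smooth positive densities and satisfy (A1)--(A3) of GRP as printed. We take $n_1=n_2=n$.

\subsection{Scenario 1: ties}

Let $F_1=F_2$ be uniform, let $\pi_1=1/3$ and $\pi_2=2/3$, and let $\cR$ consist of $s(u)=u^2$. A rule that gives class $2$ to a fraction $p$ of the sphere has risk $(2-p)/3$. The Bayes rule always chooses class $2$, and $\RB=1/3$.

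By \eqref{eq:quant}, both population depths equal a constant $c(\beta)$ that decreases strictly to $c(1)=1$. So $h_{(\beta,s)}=c(\beta)-c(\beta)^2$ is negative for $\beta<1$ and zero for $\beta=1$. Thus (A1) holds with $\beta^*=1$, and (A5) fails at this single pair.

Let $\bar X_j$ be the mean of sample $j$, and put $V=\bar X_2-2\bar X_1$. At level $1$ the sample depth averages all distances but one, so $|\hat D_j^{(1)}(z)-1-\langle z,\bar X_j\rangle|\le2/n$. Since $u^2\ge2u-1$,
\[
\{z:\hat C_{(1,s)}(z)=2\}\subseteq\{z:\langle z,V\rangle\ge-6/n\}.
\]
The central limit theorem gives $n\|V\|\xrightarrow{p}\infty$, so the set on the right has measure $1/2+o_p(1)$. With $B_N=\{1\}$ we obtain
\begin{equation}
\label{eq:fail}
R(\hat C_N)\ge1/2-o_p(1).
\end{equation}

Now take the grid $\{1/m,2/m,\dots,1\}$ with $m$ fixed. By Lemma~\ref{lem:depth}, with probability tending to one all its rules with $\beta<1$ choose class $1$ everywhere and have risk $2/3$. This remains true if $m=m_N\to\infty$ slowly enough, so \eqref{eq:fail} also holds for some grids that become dense. Hence (iii) fails under both readings of (A4).

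\subsection{Scenario 2: vanishing levels}

On the circle, with angle $\phi$, let $\pi_1=\pi_2=1/2$, let $\cR$ consist of the identity, and set
\[
f_1(\phi)=\frac1{2\pi},\qquad
f_2(\phi)=\frac1{2\pi}\Big(1+\frac14\cos\phi\,(2-\cos3\phi)\Big).
\]
We omit $s$ from the notation and write $Q_{j,\phi}$ for the quantile function of class $j$. The Bayes rule chooses class $2$ where $\cos\phi>0$. The class means are $0$ and $(1/4,0)$, so $h_1(\phi)=\frac14\cos\phi$ and $R(1)=\RB$. In general, by \eqref{eq:quant},
\begin{equation}
\label{eq:diff}
\beta\,h_\beta(\phi)=\int_0^\beta\big(Q_{1,\phi}(v)-Q_{2,\phi}(v)\big)\,dv.
\end{equation}

\emph{Assumption (A1) holds with $\beta^*=1$.} The arc with centre $\pi/2$ and half-length $r$ has mass $r/\pi$ under $F_1$, and mass
\[
\frac r\pi+\frac{\sin2r\,(1-\cos2r)}{16\pi}
\]
under $F_2$. At $\phi=\pi/2$, the integrand in \eqref{eq:diff} is therefore positive on $(0,1/2)$ and negative on $(1/2,1)$. Its total integral is $h_1(\pi/2)=0$, so $h_\beta(\pi/2)>0$ for $0<\beta<1$. By continuity, $C_\beta$ then chooses class $2$ on an arc where $f_2<f_1$, and $R(\beta)>\RB$.

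\emph{Assumption (A5) holds.} This is clear for $\beta=1$. For $0<\beta<1$, let $r(\phi)$ be the half-length of the arc with centre $\phi$ and $F_2$-mass $\beta$. It is real analytic by the implicit function theorem, and hence so is
\[
D_2^{(\beta)}(\phi)=1+\frac1\beta\int_{-r(\phi)}^{r(\phi)}f_2(\phi+t)\cos t\,dt.
\]
As $D_1^{(\beta)}$ is constant, $h_\beta$ is analytic. It is nonzero at $\pi/2$, so it has finitely many zeros.

\emph{Conclusion (i) fails for some grids that become dense.} If $\cos\phi\ne0$, then $f_2-f_1$ has the sign of $\cos\phi$ on all small arcs around $\phi$. By \eqref{eq:diff}, so does $h_\beta(\phi)$ for small $\beta$. Dominated convergence gives $R(\beta)\to\RB$ as $\beta\downarrow0$. For each $m\ge2$ we can thus choose $a_m\in(0,1/m)$ with
\[
R(a_m)<\min_{0<i<m}R(i/m).
\]
By Lemma~\ref{lem:error}, cross-validation on the fixed grid $\{a_m,1/m,\dots,(m-1)/m\}$ selects $a_m$ with probability tending to one. If $m=m_N\to\infty$ slowly enough, the grids become dense and $\hat\beta_N\xrightarrow{p}0\ne\beta^*$.

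The reason is that at small scales a comparison of local depths becomes a comparison of densities, as \citet{dutta15} showed for the localized spatial depth. For grids that satisfy (A4$'$) and are bounded away from zero, the same model meets all the assumptions of Theorem~\ref{thm:main}(a).

\section{Conclusion}
\label{sec:concl}

Consistency of the LCDD-based DD-classifier follows from the convergence of sample quantiles, one covering argument and inequality \eqref{eq:oracle}. The proof needs neither continuous densities nor limiting class proportions. Under the printed grid condition of GRP, it gives all three of their conclusions once (A4$'$) and (A5) are added, and neither addition can be dropped. We do not claim that (A5) is the weakest possible condition on ties.

For grids that become dense, the selected level need not be consistent, although by Corollary~\ref{cor:best} the risk is consistent when the grids approach zero slowly. We have not determined whether (iii) alone holds when they approach zero arbitrarily fast and some polynomial in $\cR$ has $s(2)=2$.

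\end{document}
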